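# Restricted Distortion Risk Measures under Log-Concave Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which distortion functionals are convex on the linear functions of every log-concave random vector, and so define robust uncertainty sets, without being convex on all random variables. Our main result is a concavity principle for the conditional value at risk. For every log-concave density, the square root of each directional second derivative of $\boldsymbol x\mapsto\delta\,\mathrm{CVaR}_\delta(\boldsymbol x\cdot\tilde{\boldsymbol\omega})$ is a concave function of the level $\delta$, and the exponent $1/2$ is optimal. The principle contains Busemann's theorem and the theorem of Meyer, Reisner and Ball on quantiles of symmetric log-concave distributions. With explicit correction terms, it extends Busemann's theorem to all quantiles and to nonsymmetric densities. For distortion functionals with a bounded spectrum we obtain a necessary condition and a sufficient condition for convexity that differ only in an exponent, $3/2$ against $7/4$. If the spectrum increases on at most one interval the necessary condition is also sufficient, and the uniform distribution on a triangle decides convexity for all log-concave distributions.

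*Keywords:* Risk management; Robust optimization; Distortion risk measures; Log-concave distributions; Floating bodies

## 1. Introduction

A distortion functional averages the quantiles of a loss against a weight, called its spectrum. It is convex on all random variables exactly when the spectrum decreases as one moves away from the worst outcomes (Kusuoka, 2001; Acerbi, 2002; Wang et al., 2020). In robust linear optimization, however, it is only applied to linear functions $\boldsymbol x\cdot\tilde{\boldsymbol\omega}$ of one random vector (Bertsimas and Brown, 2009). Lagos et al. (2015) proposed to impose the axioms on these random variables only, and showed on a finite probability space that this produces new risk measures. Their examples are epsilon scalings of classical measures. They gain freedom in the axiom of monotonicity, and their spectra still decrease.

This paper studies the freedom gained in the axiom of convexity. Some assumption on the distribution is needed, since for continuous distortions even convexity along averages of arbitrary i.i.d. risks forces a decreasing spectrum (arXiv:2612.50212). We assume a log-concave density. This covers Gaussian distributions, uniform distributions on convex sets, and the other standard models of chance-constrained programming with light tails.

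Two classical theorems of convex geometry give restricted convexity when the density is also symmetric. The first says that the reciprocal of the density of $\boldsymbol x\cdot\tilde{\boldsymbol\omega}$ at zero is a norm of $\boldsymbol x$ (Busemann, 1949; Ball, 1988). The second says that the value at risk is convex at levels $\delta\le 1/2$. It is due to Meyer and Reisner (1991) and independently to Ball; see Lagoa et al. (2005) and Bobkov (2010) for log-concave measures. Both statements fail without symmetry.

We show that both follow from one inequality that needs no symmetry. Let
$$W(\delta)=\frac{d^2}{ds^2}\Big|_{s=0}\ \delta\,\mathrm{CVaR}_\delta\big((\boldsymbol x+s\boldsymbol h)\cdot\tilde{\boldsymbol\omega}\big).$$
Our main result, Theorem 4.1, is that $\sqrt W$ is concave on $(0,1)$ for every log-concave density, and that no larger power is concave in general. For the uniform distribution on a convex body, the uncertainty set of CVaR is the Ulam floating body (Huang et al., 2019). In that case the theorem says that the square root of the central moment of inertia of a hyperplane section is a concave function of the volume that the section cuts off.

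There are two main consequences. The first is a test for a bounded spectrum $g$:
$$\frac1{s^{r}}\int_0^s\delta^{r-1}g(\delta)\,d\delta\ \ge\ \frac1{(1-s)^{r}}\int_s^1(1-\delta)^{r-1}g(\delta)\,d\delta\qquad\text{for all }s\in(0,1).\tag{$A_r$}$$
Convexity for all log-concave densities requires $(A_{3/2})$ and follows from $(A_{7/4})$. If $g$ increases on at most one interval, then $(A_{3/2})$ is necessary and sufficient. We do not close the gap between the two exponents for general spectra. The second consequence is a Busemann theorem at every quantile. For instance, if $f_{\boldsymbol x}$ and $m_{\boldsymbol x}$ are the density and the median of $\boldsymbol x\cdot\tilde{\boldsymbol\omega}$, then
$$\frac1{f_{\boldsymbol x}(m_{\boldsymbol x})}+\frac94\,\mathbb E\,|\boldsymbol x\cdot\tilde{\boldsymbol\omega}-m_{\boldsymbol x}|$$
is a norm for every log-concave density, symmetric or not.

The proof uses the second-variation method of Brascamp and Lieb (1976), as developed for instance by Cordero-Erausquin et al. (2004). The new ingredients are a test field with a pole at the centroid of the section and a sharp Hardy-type inequality that controls the cost of this pole.

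Section 2 fixes notation and recalls the formula for $W$. Section 3 proves three inequalities on the real line, and Section 4 proves the concavity principle. Section 5 applies it to distortion functionals and Section 6 to quantiles.

## 2. Notation and Background on Risk Measures and Log-Concavity

Vectors are bold, random quantities carry a tilde, and primes denote derivatives. We write $t_\pm=\max\{\pm t,0\}$. Throughout, $\tilde{\boldsymbol\omega}$ has a log-concave density on $\mathbb R^d$ with $d\ge2$, and $\mathcal V$ is the space of random variables $\boldsymbol x\cdot\tilde{\boldsymbol\omega}+x_0$.

### 2.1. Restricted Risk Measures

For $\delta\in(0,1)$ let
$$\mathrm{VaR}_\delta(\tilde v)=\inf\{t:\mathbb P(\tilde v>t)\le\delta\},\qquad \mathrm{CVaR}_\delta(\tilde v)=\frac1\delta\int_0^\delta\mathrm{VaR}_\gamma(\tilde v)\,d\gamma .$$

**Definition 2.1.** *A* spectrum *is a bounded measurable $g:(0,1)\to\mathbb R$ with integral one. Its distortion functional is*
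$$\rho_g(\tilde v)=\int_0^1\mathrm{VaR}_\delta(\tilde v)\,g(\delta)\,d\delta .$$
*The spectrum is* admissible *if $\rho_g$ is convex on $\mathcal V$ for every log-concave density in every dimension $d\geq 2$.*

Every $\rho_g$ is positively homogeneous, translation invariant, law invariant and comonotone additive. It is monotone if $g\ge0$. Hence a nonnegative admissible spectrum gives a distortion risk measure over $\mathcal V$ in the sense of Lagos et al. (2015), and $\boldsymbol x\mapsto\rho_g(\boldsymbol x\cdot\tilde{\boldsymbol\omega})$ is the support function of an uncertainty set. The *epsilon scaling* $\epsilon\rho_g+(1-\epsilon)\mathbb E$ has spectrum $\epsilon g+1-\epsilon$. For $\epsilon>0$ this operation does not affect admissibility.

### 2.2. The Curvature of CVaR

We will use the theorem of Prékopa (1973): integrating a log-concave function over some of its variables gives a log-concave function of the others. In particular, for linearly independent $\boldsymbol x$ and $\boldsymbol h$, the pair $(\tilde z,\tilde y)=(\boldsymbol x\cdot\tilde{\boldsymbol\omega},\boldsymbol h\cdot\tilde{\boldsymbol\omega})$ has a log-concave density $p$ on $\mathbb R^2$. Define
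$$f(z)=\int p(z,y)\,dy,\qquad \mu(z)=\frac1{f(z)}\int y\,p(z,y)\,dy,\qquad J(z)=\int\big(y-\mu(z)\big)^2p(z,y)\,dy,$$
and let
$$W(\delta)=J\big(\mathrm{VaR}_\delta(\tilde z)\big).\tag{1}$$

Call a density $e^{-V}$ *regular* if $V$ is smooth, $\nabla^2V\succeq cI$ for some $c>0$, and each derivative of $V$ of order at least two is bounded. Regularity is preserved by invertible affine maps and by restriction to lines.

Part (iii) of the next lemma is known (Gourieroux et al., 2000; Bertsimas et al., 2004). We include the argument to cover nonsmooth densities.

**Lemma 2.2.** *Let $p$ be a log-concave density on $\mathbb R^2$.*

*(i) $p$ is a weak limit of regular densities, which can be taken even if $p$ is even.*

*(ii) If log-concave densities $p_n$ converge weakly to $p$, then the corresponding values of $W(\delta)$, $\mathrm{VaR}_\delta(\tilde z)$, $f(\mathrm{VaR}_\delta(\tilde z))$, $\mathrm{CVaR}_\delta(\tilde z)$ and $\rho_g(\tilde z)$ converge.*

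*(iii) The function $s\mapsto\delta\,\mathrm{CVaR}_\delta(\tilde z+s\tilde y)$ is of class $C^2$, and its second derivative at $0$ is $W(\delta)$.*

*Proof.* For (i), restrict $p$ to the disc of radius $n$, convolve with $\mathcal N(0,I/n)$, multiply by $e^{-(z^2+y^2)/n}$ and normalize. After the convolution, the logarithm of the density is a quadratic plus the cumulant generating function of a compactly supported measure. This gives the bounds on the derivatives.

For (ii), weak convergence of log-concave densities implies convergence almost everywhere and a common exponential upper bound for large $n$ (Cule and Samworth, 2010). By log-concavity the convergence is locally uniform off the boundary of the support of $p$. The line $z=\mathrm{VaR}_\delta(\tilde z)$ meets this boundary in at most two points. The claims follow by dominated convergence.

For (iii), let $p$ be regular. By Rockafellar and Uryasev (2000),
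$$\delta\,\mathrm{CVaR}_\delta(\tilde z+s\tilde y)=\min_t\{\delta t+\mathbb E(\tilde z+s\tilde y-t)_+\}.$$
At $s=0$ the minimizer is $z=\mathrm{VaR}_\delta(\tilde z)$. There the second derivatives of the objective in $ss$, $st$ and $tt$ are $J+f\mu^2$, $-f\mu$ and $f$. The Schur complement is $J(z)$, as claimed. For general $p$, apply (ii) to $(\tilde z_n+s_n\tilde y_n,\tilde y_n)$ with $s_n\to s$. This shows that the second derivatives for the approximations converge locally uniformly in $s$. ∎

For regular $p$ the function in (iii) is jointly smooth in $(s,\delta)$. Differentiating in $\delta$, we find that the second derivatives in direction $\boldsymbol h$ of
$$\delta\,\mathrm{CVaR}_\delta,\quad \mathrm{VaR}_\delta,\quad \frac1{f_{\boldsymbol x}(\mathrm{VaR}_\delta)}\qquad\text{are}\qquad W(\delta),\quad W'(\delta),\quad -W''(\delta).\tag{2}$$

## 3. Inequalities on the Line

In this section $q=e^{-\phi}$ is a regular probability density on $\mathbb R$ with mean zero and variance $\sigma^2$. We write $\langle u\rangle=\int uq\,dy$ and set
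$$M=\langle y_+\rangle=\langle y_-\rangle,\qquad \tau(y)=\frac1{q(y)}\int_y^\infty s\,q(s)\,ds .$$
The function $\tau$ is the Stein kernel of $q$.

**Lemma 3.1.** *For every $m\in\mathbb R$ we have $m^2+2\tau(m)\ge\sigma^2$. Furthermore,*
$$\frac1{\langle y_+^2\rangle}+\frac1{\langle y_-^2\rangle}\ge\frac1{2M^2}.\tag{3}$$

*Proof.* Let $P_\pm$ be the probability that $\pm(y-m)>0$, and let $a_\pm=\langle(y-m)_\pm\rangle/P_\pm$. By Prékopa's theorem, $F(m)=\langle(y-m)_\pm^k\rangle$ is log-concave for $k=1,2$. The inequality $FF''\le F'^2$ gives
$$q(m)\,a_\pm\le P_\pm,\qquad \langle(y-m)_\pm^2\rangle\le2P_\pm a_\pm^2 .\tag{4}$$
At $m=0$ the second inequality reads $1/\langle y_\pm^2\rangle\ge P_\pm/(2M^2)$. Summing over the two signs gives (3).

Since the mean is zero, $P_+a_+-P_-a_-=-m$. Hence
$$q(m)\tau(m)=P_+(a_++m)=P_+P_-(a_++a_-).$$
By (4) we have $1/q(m)\ge a_++a_-$, and so
$$\tau(m)\ge P_+P_-(a_++a_-)^2=P_+a_+^2+P_-a_-^2-m^2\ge\tfrac12(\sigma^2+m^2)-m^2 .\qquad∎$$

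The next inequality is the source of the exponent $1/2$. Equality is approached by the two-sided exponential density and $v=\operatorname{sign}$.

**Lemma 3.2.** *Let $v$ be locally Lipschitz, with $v$ and $v'$ of at most polynomial growth. Then*
$$\sigma^2\langle v'\rangle^2\le\langle y^2v'^2+2v^2\rangle .\tag{5}$$

*Proof.* Fix $\eta>0$. Let $H$ be the Hilbert space of locally absolutely continuous functions with
$$\|v\|^2=\langle(y^2+\eta)v'^2+2v^2\rangle<\infty .$$
The functional $v\mapsto\langle v'\rangle$ is bounded on $H$. Hence there is $b\in H$ such that
$$\langle(y^2+\eta)b'v'+2bv\rangle=\langle v'\rangle\qquad\text{for all }v\in H.\tag{6}$$

We first show that $b$ is nondecreasing. Let $K=(y^2+\eta)b'q$. By (6), $K'=(2b-\phi')q$, so $b$ and $K$ are smooth and
$$(K'/q)'=2b'-\phi''.$$
Both $K$ and $K'$ are integrable, so $K$ tends to zero at $\pm\infty$. If $K$ took a negative value, it would attain a negative minimum. There $K'=0$ and $K''\ge0$, which gives $2b'\ge\phi''>0$. This contradicts $K<0$, so $b'\ge0$.

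Fubini's theorem gives $\langle yb\rangle=\langle\tau b'\rangle$. Taking $v=y$ in (6) and using Lemma 3.1, we obtain
$$1=\langle(y^2+\eta+2\tau)\,b'\rangle\ge\sigma^2\langle b'\rangle=\sigma^2\|b\|^2,$$
where the last step is (6) with $v=b$. Therefore $\sigma^2\langle v'\rangle^2\le\sigma^2\|b\|^2\|v\|^2\le\|v\|^2$. Now let $\eta\to0$. ∎

The last inequality is classical for even densities. We prove it for centered ones.

**Lemma 3.3.** $M^2\le\frac3{16}\sigma^2$.

*Proof.* For $s\in(0,M)$ define $\alpha(s),\beta(s)>0$ by
$$\int_0^{\alpha}yq\,dy=\int_{-\beta}^0|y|q\,dy=s,$$
and let $\ell=\alpha+\beta$. Changing variables gives
$$\sigma^2=\int_0^M\ell\,ds,\qquad 1=\int_0^M\Big(\frac1\alpha+\frac1\beta\Big)ds\ge\int_0^M\frac4\ell\,ds .\tag{7}$$

We claim that $\ell/\sqrt s$ is nondecreasing, that is, $2s\ell'\ge\ell$. The numbers $\bar q_+=2s/\alpha^2$ and $\bar q_-=2s/\beta^2$ are the averages of $q$ over $[0,\alpha]$ and $[-\beta,0]$ with weight $|y|$, and
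$$2s\ell'=\alpha\,\frac{\bar q_+}{q(\alpha)}+\beta\,\frac{\bar q_-}{q(-\beta)} .$$
By reflection we may assume $\phi'(0)\ge0$. Then $q(\alpha)\le\bar q_+\le q(0)$.

Suppose that $\beta\ge\alpha$. Then $\bar q_-\le\bar q_+\le q(0)$. This forces $q(-\beta)\le\bar q_-$, since otherwise log-concavity would give $q>\bar q_-$ on $[-\beta,0)$. Both ratios above are therefore at least one, and the claim holds.

Suppose that $\beta<\alpha$. Jensen's inequality and concavity of $\log q$ give $\bar q_+\ge q(0)^{1/3}q(\alpha)^{2/3}$. Hence
$$\bar q_+/q(\alpha)\ge e^{(\phi(\alpha)-\phi(0))/3}\ge1+\alpha\phi'(0)/3 .$$
In the same way $\bar q_-/q(-\beta)\ge1-\beta\phi'(0)/3$. Thus $2s\ell'\ge\ell+\phi'(0)(\alpha^2-\beta^2)/3\ge\ell$, and the claim holds again.

Write $\ell=\sqrt s\,k(s)$ with $k$ nondecreasing. Chebyshev's integral inequality for the measure $s^{-1/2}ds$ gives $\int\ell\ge\frac M3\int s^{-1/2}k$. By (7) and the Cauchy–Schwarz inequality,
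$$\sigma^2\ge\frac{4M}3\int_0^M s^{-1/2}k\,ds\int_0^M\frac{s^{-1/2}}{k}\,ds\ge\frac{16}3M^2 .\qquad∎$$

## 4. Concavity of the Curvature in the Risk Level

**Theorem 4.1.** *For every log-concave density and all linearly independent $\boldsymbol x,\boldsymbol h$, the function $\sqrt W$ is concave on $(0,1)$.*

*Proof.* By Lemma 2.2 we may assume that $p=e^{-V}$ is regular. Since $d\delta=-f\,dz$, we must show that
$$J''\le\frac{J'^2}{2J}+\frac{J'f'}{f}.\tag{8}$$

Fix $z_0$. Subtracting an affine function of $z$ from $y$ does not change $f$ or $J$, so we may assume $\mu(z_0)=\mu'(z_0)=0$. Let
$$q=e^{-\phi}=p(z_0,\cdot)/f(z_0),\qquad \xi=-V_z(z_0,\cdot),$$
and use the notation of Section 3. At $z_0$ we have
$$\frac{f'}f=\langle\xi\rangle,\quad \langle y\xi\rangle=0,\quad \frac Jf=\sigma^2,\quad \frac{J'}f=\langle y^2\xi\rangle,\quad \frac{J''}f=\langle y^2(\xi^2-V_{zz})\rangle .$$
Put $t=\frac12\langle y^2\xi\rangle$. Then (8) reads
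$$J''/f\le2t^2/\sigma^2+2t\langle\xi\rangle .\tag{9}$$

For any function $\chi(y)$, the Hessian of $V$ is nonnegative on the vector $(y,\chi)$. This says that $y^2V_{zz}-2y\chi\xi'+\chi^2\phi''\ge0$, and hence
$$J''/f\le\langle y^2\xi^2-2y\chi\xi'+\phi''\chi^2\rangle .\tag{10}$$

*Choice of $\chi$.* Let $c(y)$ equal a constant $c_+$ for $y>0$ and a constant $c_-$ for $y<0$. Choose these constants so that
$$G(y)=\int_0^y\big(t+(c(s)-\xi(s))s^2\big)q(s)\,ds$$
vanishes at both $+\infty$ and $-\infty$. In particular,
$$\langle cy^2\rangle=\langle y^2\xi\rangle-t=t.\tag{11}$$
Define
$$\chi=\frac G{yq},\qquad v=\frac{\chi-t}y .$$
Both functions are smooth on each closed half-line. Expanding $G$ at zero gives $\chi(0)=t$ and $v(0)=t\phi'(0)/2$ from either side, so both are continuous. Differentiating $G=y\chi q$ gives
$$y(\xi-c)=\phi'\chi-\chi'-v .\tag{12}$$

For large $|y|$ we can write $G$ as an integral over the tail beyond $y$, on which $q$ decays at least exponentially. Since $\xi$ grows at most linearly, $\chi$ and $v$ have polynomial growth, and by (12) so do their derivatives. This justifies the integrations by parts below, which have the form $\langle\phi'u\rangle=\langle u'\rangle$.

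*Evaluation of (10).* First,
$$\langle y\chi\xi'\rangle=\int G\xi'=-\int G'\xi=\langle y^2\xi(\xi-c)-t\xi\rangle .$$
Since $\xi^2-2\xi(\xi-c)=c^2-(\xi-c)^2$, inequality (10) becomes
$$J''/f\le\langle c^2y^2\rangle+2t\langle\xi\rangle+\langle\phi''\chi^2\rangle-\langle y^2(\xi-c)^2\rangle .$$
Integration by parts gives
$$\langle(\phi'\chi-\chi')^2\rangle=\langle\phi''\chi^2+\chi'^2\rangle,\qquad\langle v(\phi'\chi-\chi')\rangle=\langle v'\chi\rangle .$$
Using (12) and then $\chi=t+yv$, we get
$$\langle y^2(\xi-c)^2\rangle=\langle\phi''\chi^2+\chi'^2-2v'\chi+v^2\rangle=\langle\phi''\chi^2+y^2v'^2+2v^2-2tv'\rangle .$$
The terms containing $\phi''$ cancel, and
$$J''/f\le\langle c^2y^2\rangle+2t\langle\xi\rangle+2t\langle v'\rangle-\langle y^2v'^2+2v^2\rangle .\tag{13}$$

*The two half-lines.* Averaging (12) and using $\langle y\xi\rangle=0$ gives $(c_+-c_-)M=\langle v\rangle$. By (11) and (3),
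$$\langle c^2y^2\rangle=\frac{t^2}{\sigma^2}+\frac{(c_+-c_-)^2}{1/\langle y_+^2\rangle+1/\langle y_-^2\rangle}\le\frac{t^2}{\sigma^2}+2\langle v\rangle^2 .$$
Finally, Lemma 3.2 applied to $v-\langle v\rangle$ gives
$$2t\langle v'\rangle-\langle y^2v'^2+2v^2\rangle+2\langle v\rangle^2\le2t\langle v'\rangle-\sigma^2\langle v'\rangle^2\le t^2/\sigma^2 .$$
Inserting the last two estimates in (13) proves (9). ∎

**Example 4.1.** *The exponent $1/2$ is optimal. For $0<\kappa<1$ let $p(z,y)$ be proportional to $\exp(\kappa z-\max\{|y|,z\})$. For $z>0$ we have, up to constant factors,*
$$f=e^{(\kappa-1)z}(1+z),\qquad J=e^{(\kappa-1)z}\big(1+z+z^2/2+z^3/6\big).$$
*For $\theta>0$ the second derivative of $W^\theta$ has the sign of*
$$(\log J)''+\theta\big((\log J)'\big)^2-(\log J)'(\log f)' .$$
*At $z=\kappa$ this equals $(\theta-\frac12)\kappa^2+O(\kappa^3)$. So for each $\theta>1/2$, the function $W^\theta$ fails to be concave when $\kappa$ is small.*

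Concavity of $\sqrt W$ implies that $W/\delta^2$ is nonincreasing. The exponent in this first-order statement can be lowered to $3/2$.

**Proposition 4.2.** *For every log-concave density, $W/\delta^{3/2}$ is nonincreasing and $W/(1-\delta)^{3/2}$ is nondecreasing.*

*Proof.* We may assume that $p$ is regular. By the reflection $z\mapsto-z$, it suffices to show that $(1-\delta)J'\le\frac32fJ$ at $z_0=\mathrm{VaR}_\delta(\tilde z)$. Translate so that $z_0=0$ and $\mu(0)=0$, and let $q=p(0,\cdot)/f(0)$.

By continuity there is $\lambda$ such that the line $y=\lambda z$ divides the mass $1-\delta$ of $\{z<0\}$ into equal parts. By Prékopa's theorem the two functions
$$U^\pm(z,t)=\int_{-\infty}^z\!\int\big(\pm(y-\lambda\zeta)-t\big)_+^2\,p(\zeta,y)\,dy\,d\zeta$$
are log-concave. The Hessian of a positive log-concave function has at most one positive eigenvalue. Since $U^\pm_{tt}>0$, it follows that $U^\pm_{zz}U^\pm_{tt}\le(U^\pm_{zt})^2$. At the origin,
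$$U^\pm_{tt}=1-\delta,\qquad U^\pm_{zt}=-2fM,\qquad U^\pm_{zz}=\int y_\pm^2\,p_z(0,y)\,dy\mp2\lambda fM .$$
Adding the two inequalities and using Lemma 3.3 gives
$$(1-\delta)J'\le8f^2M^2\le\tfrac32f^2\sigma^2=\tfrac32fJ .\qquad∎$$

Together the two results give an inequality that is linear in $W$. By (2), it can therefore be read as a convexity statement.

**Corollary 4.3.** *If $p$ is regular, then*
$$W''\le\frac34\,\frac{1-2\delta}{\delta(1-\delta)}\,W'+\frac98\,\frac{W}{\delta(1-\delta)} .\tag{14}$$
*If $p$ is also even, then for $\delta\le1/2$,*
$$W'\ge0\qquad\text{and}\qquad W''\le\frac3{4\delta}W' .\tag{15}$$

*Proof.* Let $u=W'/W$. Theorem 4.1 gives $W''/W\le u^2/2$, and Proposition 4.2 gives
$$\Big(u-\frac3{2\delta}\Big)\Big(u+\frac3{2(1-\delta)}\Big)\le0 .$$
Expanding the product bounds $u^2$ by an affine function of $u$, which yields (14).

If $p$ is even, then $W(\delta)=W(1-\delta)$. Concavity of $\sqrt W$ then gives $u\ge0$ on $(0,1/2]$, and so $u^2/2\le3u/(4\delta)$ there. ∎

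## 5. Restricted Distortion Risk Measures

For $r>1$ and $s\in(0,1)$ let
$$T_{r,s}(\delta)=\min\Big\{\Big(\frac\delta s\Big)^r,\Big(\frac{1-\delta}{1-s}\Big)^r\Big\}.$$
Condition $(A_r)$ says exactly that $\int_0^1T_{r,s}'\,g\,d\delta\ge0$ for all $s$. It holds for every nonincreasing $g$.

**Example 5.1.** *Let $\tilde{\boldsymbol\omega}$ be uniform on the triangle with vertices $(0,0)$, $(1,0)$ and $(1,1)$. Let $\tilde v_s=\tilde\omega_1-s\tilde\omega_2$ for $0<s<1$. Then*
$$\mathrm{VaR}_\delta(\tilde v_s)=\begin{cases}1-\sqrt{s\delta}&\delta\le s,\\ \sqrt{(1-s)(1-\delta)}&\delta\ge s.\end{cases}$$
*This is continuously differentiable in $s$, and differentiating twice gives*
$$\frac{d^2}{ds^2}\rho_g(\tilde v_s)=\frac14\left[s^{-3/2}\int_0^s\sqrt\delta\,g\,d\delta-(1-s)^{-3/2}\int_s^1\sqrt{1-\delta}\,g\,d\delta\right].\tag{16}$$

**Theorem 5.1.** *Let $g$ be a spectrum. Each of the following statements implies the next.*

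1. *$g$ satisfies $(A_{7/4})$.*
2. *$g$ is admissible.*
3. *$\rho_g$ is convex on $\mathcal V$ for the uniform distribution on a triangle.*
4. *$g$ satisfies $(A_{3/2})$.*

*Suppose in addition that there are $0\le a\le b\le1$ such that $g$ is nonincreasing on $(0,a)$ and on $(b,1)$, and nondecreasing on $(a,b)$. Then statements 2, 3 and 4 are equivalent.*

*Proof.* Statement 2 clearly implies 3. All triangles are affinely equivalent, so 3 implies 4 by (16).

To prove admissibility, it suffices by Lemma 2.2 to show that
$$\rho_g(\tilde z+\tilde y)+\rho_g(\tilde z-\tilde y)-2\rho_g(\tilde z)\ge0$$
whenever $(\tilde z,\tilde y)$ has a regular density. Let $W_s$ be the function (1) for the pair $(\tilde z+s\tilde y,\tilde y)$, and let
$$\Delta(\delta)=\delta\big[\mathrm{CVaR}_\delta(\tilde z+\tilde y)+\mathrm{CVaR}_\delta(\tilde z-\tilde y)-2\,\mathrm{CVaR}_\delta(\tilde z)\big]=\int_{-1}^1(1-|s|)\,W_s(\delta)\,ds .$$
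We must show that $\int_0^1\Delta'g\,d\delta\ge0$.

The function $\Delta$ is positive on $(0,1)$ and vanishes at $0$ and $1$. Its derivative is a linear combination of quantile functions and so is square integrable. Hence
$$\Delta(\delta)\le C\sqrt{\min\{\delta,1-\delta\}} .\tag{17}$$
As a positive mixture of the $W_s$, the function $\Delta$ also satisfies (14) and the conclusion of Proposition 4.2.

*Statement 1 implies 2.* Let $r=7/4$ and
$$\mathcal Lu=u''-(r-1)\frac{1-2\delta}{\delta(1-\delta)}u'-\frac{r(r-1)}{\delta(1-\delta)}u .$$
Since $r-1=3/4$ and $r(r-1)\ge9/8$, inequality (14) gives $\mathcal L\Delta\le0$. The operator $\mathcal L$ annihilates $\delta^r$ and $(1-\delta)^r$. So if we write
$$\Delta=(1-\delta)^r\psi(\theta),\qquad\theta=\Big(\frac{\delta}{1-\delta}\Big)^r,$$
then $\mathcal L\Delta=(1-\delta)^r\theta'^2\psi''(\theta)$, and $\psi$ is concave on $(0,\infty)$.

We have $\psi(0+)=0$, and $\psi(\theta)/\theta=\Delta/\delta^r$ tends to zero as $\theta\to\infty$. Therefore
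$$\psi(\theta)=\int_0^\infty\min\{\theta,\vartheta\}\,(-\psi''(\vartheta))\,d\vartheta .$$
Returning to the variable $\delta$, we obtain $\Delta=\int T_{r,s}\,\nu(ds)$ for a nonnegative measure $\nu$ on $(0,1)$.

This measure is finite, because $\int_0^1T_{r,s}\,d\delta/\delta\ge1/r$ while $\int_0^1\Delta\,d\delta/\delta<\infty$ by (17). Since $\int_0^1|T_{r,s}'|\,d\delta=2$, Fubini's theorem and $(A_{7/4})$ give
$$\int_0^1\Delta'g\,d\delta=\int\Big(\int_0^1T_{r,s}'\,g\,d\delta\Big)\nu(ds)\ge0 .$$

*Statement 4 implies 2 under the additional assumption.* Now $g$ has bounded variation. The finite signed measure $\pi=-dg$ on $(0,1)$ is nonnegative outside $[a,b]$ and nonpositive on $(a,b)$. Integration by parts gives $\int\Delta'g\,d\delta=\int\Delta\,d\pi$.

Assume first that $0<a\le b<1$, and let
$$\Gamma(\delta)=\min\Big\{\Delta(a)\Big(\frac\delta a\Big)^{3/2},\ \Delta(b)\Big(\frac{1-\delta}{1-b}\Big)^{3/2}\Big\}.$$
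By Proposition 4.2, $\Gamma\le\Delta$ on $(0,a]\cup[b,1)$ and $\Gamma\ge\Delta$ on $[a,b]$. In particular the two functions agree at $a$ and at $b$. Hence $\int\Delta\,d\pi\ge\int\Gamma\,d\pi$. The last integral is nonnegative by $(A_{3/2})$, since $\Gamma$ is a positive multiple of some $T_{3/2,s}$.

If $a=b\in\{0,1\}$, then $g$ is nonincreasing and there is nothing to prove. In the remaining cases $a<b$, and $a=0$ or $b=1$. Move each such endpoint slightly into $(0,1)$ and repeat the argument. The error is at most $\max\Delta$ times the $|\pi|$-measure of the omitted end intervals, which tends to zero. ∎

**Example 5.2.** *For $\kappa>0$ consider*
$$g(\delta)=1+\kappa\big[(1-2\delta)+c\,(6\delta^2-6\delta+1)\big].$$
*Then $\rho_g=\mathbb E+\kappa(\lambda_2+c\lambda_3)$, where $\lambda_2$ and $\lambda_3$ are the L-moments measuring dispersion and skewness (Hosking, 1990). This functional is convex on all random variables if and only if $|c|\le1/3$. Since $g$ is quadratic, the last part of Theorem 5.1 applies, and*
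$$\int_0^1T_{3/2,s}'\,g\,d\delta=\kappa\Big[\frac45+\frac{36}{35}\,c\,(1-2s)\Big].$$
*Hence $g$ is admissible if and only if $|c|\le7/9$.*

Lagos et al. (2015) used an exact integer programming computation to exhibit a restricted distortion risk measure that has no classical extension. The next corollary gives a whole family of such measures, and these are not epsilon scalings either. It applies to Example 5.2 when $1/3<|c|\le7/9$ and $\kappa$ is small.

**Corollary 5.2.** *Let $g\ge0$ be admissible and not almost everywhere equal to a nonincreasing function. For the uniform distribution on a triangle, $\rho_g$ is a distortion risk measure over $\mathcal V$ that does not coincide on $\mathcal V$ with any epsilon scaling ($\epsilon\geq0$) of a distortion risk measure over $L_1$.*

*Proof.* Such an epsilon scaling is $\rho_{g_0}$ for a nonincreasing spectrum $g_0$. Suppose that it coincides with $\rho_g$ on $\mathcal V$, and let $e=g-g_0$. By (16),
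$$s^{-3/2}\int_0^s\sqrt\delta\,e\,d\delta=(1-s)^{-3/2}\int_s^1\sqrt{1-\delta}\,e\,d\delta=:k(s).$$
Differentiating gives $e=\frac32k+sk'$ and $e=\frac32k-(1-s)k'$ almost everywhere. So $k'=0$ and $e$ is constant. Since $e$ has integral zero, $g=g_0$ almost everywhere, a contradiction. ∎

## 6. Busemann's Theorem at Every Quantile

In this section $\mathrm{VaR}_\delta(\boldsymbol x)$ and $\mathrm{CVaR}_\delta(\boldsymbol x)$ refer to the loss $\boldsymbol x\cdot\tilde{\boldsymbol\omega}$, whose density is $f_{\boldsymbol x}$. Let
$$S_\delta(\boldsymbol x)=\frac1{f_{\boldsymbol x}(\mathrm{VaR}_\delta(\boldsymbol x))},\qquad S_\delta(\boldsymbol 0)=0 .$$
This is the reciprocal density at the quantile, which governs the sampling error of an estimated value at risk.

**Theorem 6.1.** *Let $\tilde{\boldsymbol\omega}$ have a log-concave density.*

1. *For every $\delta\in(0,1)$, the following function is convex on $\mathbb R^d$:*
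$$S_\delta+\frac{3(1-2\delta)}{4\delta(1-\delta)}\,\mathrm{VaR}_\delta+\frac9{8(1-\delta)}\,\mathrm{CVaR}_\delta .$$
2. *If the density is even and $\delta\le1/2$, then $S_\delta+\frac3{4\delta}\mathrm{VaR}_\delta$ is a norm.*
3. *If the density is even, $0<\delta<\gamma\le1/2$ and $0\le c\le(\delta/\gamma)^{3/4}$, then $\mathrm{VaR}_\delta-c\,\mathrm{VaR}_\gamma$ is convex.*

*Proof.* All these functions are positively homogeneous, and they are continuous by Lemma 2.2. So it suffices to prove convexity along lines that miss the origin. Each such line involves only a pair $(\tilde z,\tilde y)$, whose density we may take to be regular by Lemma 2.2.

By (2) and (14), the function in part 1 has a nonnegative second derivative. By (2) and (15), so does the function in part 2, which is also even and positive away from the origin. Finally, (15) says that $W'(\delta)/\delta^{3/4}$ is nonnegative and nonincreasing on $(0,1/2]$. Hence $W'(\delta)\ge c\,W'(\gamma)$, which proves part 3. ∎

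Part 2 with $\delta=1/2$ is Busemann's theorem, and part 3 with $c=0$ is the theorem of Meyer, Reisner and Ball. For $c>0$, part 3 shows that the extrapolated quantile
$$\frac{\mathrm{VaR}_\delta-c\,\mathrm{VaR}_\gamma}{1-c}$$
is still the support function of an uncertainty set. Since $\mathrm{CVaR}_{1/2}(\tilde v)=\mathbb E\tilde v+\mathbb E|\tilde v-\mathrm{VaR}_{1/2}(\tilde v)|$, part 1 with $\delta=1/2$ gives the norm stated in the introduction.

**Example 6.1.** *A correction term is necessary in part 1. In Example 5.1 with $s>1/2$ we have*
$$S_{1/2}=\sqrt{s/2},\qquad \mathrm{CVaR}_{1/2}=1-\tfrac23\sqrt{s/2}.$$
*So at $\delta=1/2$ the coefficient $9/4$ cannot be replaced by a number below $3/2$.*

*Similarly, let $\tilde{\boldsymbol\omega}$ be uniform on the square $[-\frac12,\frac12]^2$, let $\gamma<1/2$, and let $\boldsymbol x=(1,s)$ with $2\gamma<s<1$. For $\delta\le\gamma$ we have $\mathrm{VaR}_\delta(\boldsymbol x)=(1+s)/2-\sqrt{2s\delta}$. Hence part 3 fails for $c>(\delta/\gamma)^{1/2}$.*

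The exponents in Theorem 4.1 and Proposition 4.2 are optimal, the latter by Example 5.1. We do not know whether $(A_{3/2})$ implies admissibility for every spectrum, or whether the constants in Theorem 6.1 can be improved to those suggested by Example 6.1. Both would follow from our arguments if $W^{2/3}$ were always concave. Example 4.1 shows that it is not, so a further idea is needed.

## References

Acerbi, C., 2002. Spectral measures of risk: a coherent representation of subjective risk aversion. Journal of Banking & Finance 26, 1505–1518.

arXiv:2612.50212. IID diversification and convexity of risk measures. Preprint.

Ball, K., 1988. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. Studia Mathematica 88, 69–84.

Bertsimas, D., Brown, D.B., 2009. Constructing uncertainty sets for robust linear optimization. Operations Research 57, 1483–1495.

Bertsimas, D., Lauprete, G.J., Samarov, A., 2004. Shortfall as a risk measure: properties, optimization and applications. Journal of Economic Dynamics and Control 28, 1353–1381.

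Bobkov, S.G., 2010. Convex bodies and norms associated to convex measures. Probability Theory and Related Fields 147, 303–332.

Brascamp, H.J., Lieb, E.H., 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis 22, 366–389.

Busemann, H., 1949. A theorem on convex bodies of the Brunn–Minkowski type. Proceedings of the National Academy of Sciences USA 35, 27–31.

Cordero-Erausquin, D., Fradelizi, M., Maurey, B., 2004. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. Journal of Functional Analysis 214, 410–427.

Cule, M., Samworth, R., 2010. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. Electronic Journal of Statistics 4, 254–270.

Gourieroux, C., Laurent, J.P., Scaillet, O., 2000. Sensitivity analysis of values at risk. Journal of Empirical Finance 7, 225–245.

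Hosking, J.R.M., 1990. L-moments: analysis and estimation of distributions using linear combinations of order statistics. Journal of the Royal Statistical Society B 52, 105–124.

Huang, H., Slomka, B.A., Werner, E.M., 2019. Ulam floating bodies. Journal of the London Mathematical Society 100, 425–446.

Kusuoka, S., 2001. On law invariant coherent risk measures. Advances in Mathematical Economics 3, 83–95.

Lagoa, C.M., Li, X., Sznaier, M., 2005. Probabilistically constrained linear programs and risk-adjusted controller design. SIAM Journal on Optimization 15, 938–951.

Lagos, G., Espinoza, D., Moreno, E., Vielma, J.P., 2015. Restricted risk measures and robust optimization. European Journal of Operational Research 241, 771–782.

Meyer, M., Reisner, S., 1991. A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. Geometriae Dedicata 37, 327–337.

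Prékopa, A., 1973. On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum (Szeged) 34, 335–343.

Rockafellar, R.T., Uryasev, S., 2000. Optimization of conditional value-at-risk. Journal of Risk 2, 21–42.

Wang, R., Wei, Y., Willmot, G.E., 2020. Characterization, robustness, and aggregation of signed Choquet integrals. Mathematics of Operations Research 45, 993–1015.
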